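# Beyond Two Stage Beamforming in Massive MIMO: The Exact Many-User Multiplexing Gain of the One-Ring Downlink With Ideal Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two-stage beamforming (TSB) shortens the downlink training of frequency division duplex (FDD) massive MIMO by means of channel covariance matrices (CCMs), which must be given or learned. This paper determines the best multiplexing gain of any scheme in this setting, in the limit of many users. We consider the one-ring model with coherence length $T$, center angles uniform on a range of length $\Omega$, and smallest angular spread $\Delta_0$. Noiseless feedback is allowed after every symbol, and the array grows faster than the logarithm of the SNR. We prove that, as the number of users grows, the high-SNR pre-log of the sum capacity converges to $\nu(T-1)$, where $\nu=\lceil\Omega/(2\Delta_0)\rceil$. The converse allows any number of antennas, any code and known CCMs. The scheme that meets it uses no CCM, and works even if the users' angles change in every slot. In the same limit, the best TSB scheme with a common training phase and linear precoding attains exactly $2\nu\lfloor T^2/4\rfloor/T$, which is about half of the optimum for large $T$. The results also hold with a fixed number of independent scattering clusters per user.

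**Index Terms**—Massive MIMO, two-stage beamforming, one-ring model, noncoherent capacity, feedback.

## I. INTRODUCTION

Channel acquisition limits the number of streams that a large array can deliver. With isotropic fading and a coherence length of $T$ symbols, the multiplexing gain saturates at about $T/4$ [1]. Joint spatial division and multiplexing (JSDM) [2] passes this ceiling with a pre-beamformer built from the channel covariance matrices (CCMs). Neighbor-based JSDM [3] and active channel sparsification [4] adapt this two-stage beamforming (TSB) to users whose angle ranges (ARs) overlap. Because CCMs are expensive to acquire, Song et al. [5] learn the pre-beamformer and the ARs with a combinatorial bandit. They prove logarithmic regret in received energy, which serves as a proxy for the effective spectral efficiency (ESE). Two questions lie behind that work. How large can the ESE be, and how much of it is lost when the CCMs are unknown and change quickly?

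Existing bounds do not settle these questions. Nam et al. [6] showed that $G$ user groups with orthogonal eigenspaces raise the isotropic ceiling by a factor of up to $G$. The scaling laws in [7] concern sparse angular supports. For overlapping eigenspaces, Zhang et al. [8] obtained achievable regions, together with an outer bound for two users who know their own channels. The bounds in [9] concern the accuracy of pilot-based channel feedback. Xiong et al. [10] recently found the exact pre-log of a point-to-point channel with finitely many paths. We know of no matching bounds for the multiuser downlink with overlapping ARs.

In this paper, we answer both questions at high SNR for many users and ideal feedback. Under the model of Section II, the results are as follows.

1. If no $\nu+1$ scattering clusters are pairwise disjoint, no scheme has a pre-log above $\nu(T-1)$, however many antennas and users there are.
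2. With many randomly placed users, and an array growing faster than the logarithm of the SNR, this value is attained without any CCM. This remains true when the ARs are redrawn in every slot, so that nothing can be learned across slots.
3. In the same regime, TSB with a common training phase and linear precoding attains exactly the fraction $2\lfloor T^2/4\rfloor/(T(T-1))$ of the optimum, even if the CCMs are known.

For large $T$, the optimum is about four times the gain of $\nu$ orthogonal groups. We use the integral form of the CCM, with no DFT approximation.

Several ingredients come from earlier work. Sending data to one user while another is still training is the idea of product superposition [11], applied to correlated and FDD channels in [8]. Selecting users that fit fixed beams is opportunistic beamforming [12], and locating the edge of an AR from received power appears in [5]. The converse uses an auxiliary output distribution [13] built from a covering [14]. Its main new step is a sharp covering bound for increasing chains of covariance matrices.

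*Notations:* Matrices and vectors are written in bold, and $\mathbf A\preceq\mathbf B$ means that $\mathbf B-\mathbf A$ is positive semidefinite. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Logarithms are natural, and $\log^+x=\max\{\log x,0\}$. The density of $\mathcal{CN}(\mathbf 0,\boldsymbol\Sigma)$ is $p(\cdot\,;\boldsymbol\Sigma)$. The letter $c$ denotes positive constants that may change from line to line. They never depend on the number of antennas, the power, or the realized angular spectra.

## II. PRELIMINARY

A base station (BS) with a half-wavelength uniform linear array of $M$ antennas serves $K$ single-antenna users. Time is divided into slots of $T\ge2$ symbols. Within a slot, user $k$ receives

$$y_k(t)=\mathbf h_k^H\mathbf x(t)+n_k(t),\qquad t=1,\dots,T, \tag{1}$$

with independent $\mathcal{CN}(0,1)$ noise. The steering vector is $\mathbf a(\theta)=[1,e^{j\pi\sin\theta},\dots,e^{j\pi(M-1)\sin\theta}]^T$. It is $\sqrt M$ times that of [5], so the SNR is measured before beamforming.

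The AR $\Theta_k$ of user $k$ is a union of $Q$ closed intervals, called clusters. They lie in a sector $\mathcal S=[-\theta_{\max},\theta_{\max}]$ with $\theta_{\max}<\pi/2$. The one-ring model is $Q=1$. The CCM is

$$\mathbf C_k=\int_{\Theta_k}\gamma_k(\theta)\mathbf a(\theta)\mathbf a(\theta)^Hd\theta, \tag{2}$$

where the power angular spectrum (PAS) satisfies $0<\gamma_{\min}\le\gamma_k\le\gamma_{\max}$ on $\Theta_k$. Given the PASs, the channels $\mathbf h_k\sim\mathcal{CN}(\mathbf 0,\mathbf C_k)$ are independent across users and slots. Parseval's identity reads

$$\int_{-\pi/2}^{\pi/2}|\mathbf a(\theta)^H\mathbf x|^2\cos\theta\,d\theta=2\|\mathbf x\|^2. \tag{3}$$

Hence, with $\beta=2\max\{1,\gamma_{\max}\}/\cos\theta_{\max}$,

$$\int_{\mathcal S}\mathbf a(\theta)\mathbf a(\theta)^Hd\theta\preceq\beta\mathbf I,\qquad \mathbf C_k\preceq\beta\mathbf I. \tag{4}$$

A slot is *$\nu$-pierced* if there are $\nu$ directions such that every cluster contains one of them. For intervals, this is equivalent to having no $\nu+1$ pairwise disjoint clusters.

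In the *random user model*, the PASs stay fixed during a time block (TB) of $N\ge1$ slots, and are i.i.d. across users and TBs. The $Q$ clusters of a user are i.i.d. copies of $[\theta-\Delta,\theta+\Delta]\subseteq\mathcal S$. The center $\theta$ is uniform on $[-\Omega/2,\Omega/2]$. The angular spread $\Delta$ is independent of $\theta$ and has any distribution with essential infimum $\Delta_0>0$. For this model we put

$$\nu=\left\lceil\frac{\Omega}{2\Delta_0}\right\rceil. \tag{5}$$

Every center is within $\Delta_0$ of one of the directions $-\Omega/2+(2g-1)\Delta_0$, $g=1,\dots,\nu$. Thus, almost surely, every slot is $\nu$-pierced.

## III. THE PROPOSED STAGGERED BEAMFORMING SCHEME AND ITS OPTIMALITY

### A. Problem Formulation

The BS has an independent message for each user and may code over many slots, with average power at most $P$ per symbol. Each input may depend on the messages, on private randomness, and on all earlier outputs of all users. This is what we mean by ideal feedback. As in the ESE of [5], uplink resources are not charged. Each user decodes from its own outputs. Nobody is given the channel vectors, so all training is paid for within the $T$ symbols.

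Let $C^{\rm ccm}$ be the sum capacity per symbol when all terminals know all PASs in advance. Let $C^{\rm blind}\le C^{\rm ccm}$ be the sum capacity when they know only the distribution of the random user model. Whenever we let $P\to\infty$, the number of users is fixed and

$$M=M(P),\qquad M/\log P\to\infty. \tag{6}$$

Some growth of $M$ is needed, because (2) has full rank for each fixed $M$.

The scheme places closely spaced beams near a few fixed directions. Among many users, one has an AR that reaches only the first of these beams, another reaches the first two, and so on. A user who sees $l$ beams can be trained in $l$ symbols and then served for $T-l$ symbols.

### B. Beam Layout and Angle Range Detection

For $\phi$ in the interior of $\mathcal S$, let $\mathbf b(\phi)$ be the unit vector with entries proportional to $\binom{M-1}{m}e^{j\pi m\sin\phi}$, $m=0,\dots,M-1$.

*Lemma 1:* Fix $\phi$ and $\tau>0$, and assume (6). For all large $P$ and every PAS:

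- if $[\phi-\tau,\phi+\tau]\subseteq\Theta_k$, then $\gamma_{\min}\le\mathbf b(\phi)^H\mathbf C_k\mathbf b(\phi)\le\beta$;
- if $[\phi-\tau,\phi+\tau]\cap\Theta_k=\emptyset$, then $\mathbf b(\phi)^H\mathbf C_k\mathbf b(\phi)\le1/P$.

*Proof:* By the binomial theorem,

$$|\mathbf a(\theta)^H\mathbf b(\phi)|^2=\kappa\cos^{2(M-1)}\!\Big(\frac\pi2(\sin\theta-\sin\phi)\Big),$$

where $\kappa\le M$ by Cauchy–Schwarz. For $|\theta|\le\pi/2$ and $|\theta-\phi|\ge\tau$, the number $|\sin\theta-\sin\phi|$ is bounded away from $0$ and $2$. On that set the expression is at most $Me^{-c(M-1)}$, which is $o(1/P)$ by (6). This proves the second claim. By (3), its integral over $[\phi-\tau,\phi+\tau]$ is then at least $1$ for large $P$. Together with (4), this proves the first claim. ∎

By (5), $(\nu-1)\Delta_0<\Omega/2$. We can therefore fix $\Delta_1>\Delta_0$ with

$$\nu\Delta_1-\Delta_0<\Omega/2. \tag{7}$$

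The *guards* are the directions $\psi_g=(2g-\nu)\Delta_1$, $g=0,\dots,\nu$. They lie in the interior of $\mathcal S$, since $\Omega/2+\Delta_0\le\theta_{\max}$. For a small $\varepsilon>0$, each cell $[\psi_{g-1},\psi_g]$ has a left *fan* and a right fan, with respective directions

$$\phi_{f,l}=\psi_{g-1}+(T-l)\varepsilon\quad\text{and}\quad\phi_{f,l}=\psi_g-(T-l)\varepsilon,\qquad l=1,\dots,T-1. \tag{8}$$

Here $f$ indexes the $2\nu$ fans. We write $\phi_{f,T}$ for the guard next to fan $f$.

There are $J=2\nu(T-1)+\nu+1$ directions in total. Give them distinct ranks $r(\phi)\in\{1,\dots,J\}$, such that the rank increases with $l$ in each fan and the guards have the highest ranks. The *label* of a user is the direction of highest rank in its AR, if there is one. For $l\le T-1$, a user has *type* $(f,l)$ if the directions in its AR are exactly $\phi_{f,1},\dots,\phi_{f,l}$. Such a user has label $\phi_{f,l}$. The next lemma shows that the label almost determines the type.

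*Lemma 2:* In the random user model, for every $\delta>0$ there is $\varepsilon>0$ such that, for all $f$ and all $l\le T-1$,

$$\Pr\{\text{type }(f,l)\}>0,\qquad \Pr\{\text{type }(f,l)\mid\text{label }\phi_{f,l}\}\ge1-\delta.$$

*Proof:* By symmetry, let $f$ be the left fan of cell $g$. Fix $\Delta_2\in(\Delta_0,\Delta_1)$, so that $p_0=\Pr\{\Delta\le\Delta_2\}>0$. Take $T\varepsilon<\min\{\Delta_0,(\Delta_1-\Delta_2)/2\}$. By (7), every interval of length at least $2\Delta_0$ inside a cell has its center in $[-\Omega/2,\Omega/2]$.

With probability $p_0\varepsilon/\Omega$, the first cluster has $\Delta\le\Delta_2$ and its left end in $(\phi_{f,l+1},\phi_{f,l})$. It then contains exactly the directions $\phi_{f,1},\dots,\phi_{f,l}$. Each other cluster lies in $(\psi_{g-1}+T\varepsilon,\psi_g-T\varepsilon)$, and so contains no direction, with probability at least $p_0(\Delta_1-\Delta_2)/\Omega$. Thus $\Pr\{\text{type }(f,l)\}\ge c\varepsilon$, with $c$ independent of $\varepsilon$.

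Now suppose that the label is $\phi_{f,l}$. No cluster contains a guard or $\phi_{f,l+1}$, so some cluster has its left end in $(\phi_{f,l+1},\phi_{f,l}]$. For a given cluster and any value of its spread, this has probability at most $\varepsilon/\Omega$. That cluster contains $\phi_{f,1},\dots,\phi_{f,l}$. The type can therefore fail to be $(f,l)$ in only two ways:

- The same cluster reaches the right fan of the cell but not $\psi_g$. This forces $\Delta_1-T\varepsilon<\Delta<\Delta_1$.
- Another cluster contains a fan direction but no guard. One of its ends is then within $T\varepsilon$ of a guard, which has probability $O(\varepsilon)$.

By independence, the probability of this label with a wrong type is at most

$$\frac{Q\varepsilon}{\Omega}\Big(\Pr\{\Delta_1-T\varepsilon<\Delta<\Delta_1\}+O(\varepsilon)\Big)=o(\varepsilon).$$

The lemma follows by taking $\varepsilon$ small. ∎

### C. The Staggered Precoder Design

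Put $\rho=\log P$ and $A=\sqrt P/(J\rho^{4J})$. The BS sends

$$\mathbf x(t)=A\sum_\phi u_\phi(t)\mathbf b(\phi),\qquad |u_\phi(t)|\le\rho^{4J}, \tag{9}$$

so $\|\mathbf x(t)\|^2\le P$ always. Write $z_k(t)=y_k(t)/A$ and $\bar h_{k,\phi}=\mathbf h_k^H\mathbf b(\phi)$.

The first symbol uses $u_\phi(1)=\rho^{4r(\phi)}$. User $k$ reports the direction $\phi$, if any, for which

$$\rho^{4r(\phi)-2}<|z_k(1)|<\rho^{4r(\phi)+2}. \tag{10}$$

For each position $(f,l)$, the BS schedules the user of smallest index who reported $\phi_{f,l}$.

The fans are then processed separately. Within one fan, we index beams and scheduled users by their level $l$, and write $s_l(t)$ for a data symbol of modulus at most $1$. Let $\mathbf U_l=[u_i(t)]_{i,t\le l}$. After symbol $l$, the BS forms

$$[\hat h_{l,1},\dots,\hat h_{l,l}]=[z_l(1),\dots,z_l(l)]\,\mathbf U_l^{-1}. \tag{11}$$

At time $t\ge2$, it computes successively

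$$u_l(t)=\frac{1}{\hat h_{l,l}}\Big(s_l(t)-\sum_{i<l}\hat h_{l,i}u_i(t)\Big),\qquad l=1,\dots,t-1. \tag{12}$$

If $t<T$, it also sends the pilot $u_t(t)=\pm1$. The determinant of $\mathbf U_t$ equals $u_t(t)\det\mathbf U_{t-1}$ plus a term that does not involve $u_t(t)$. Hence the sign can be chosen so that

$$|\det\mathbf U_t|\ge|\det\mathbf U_{t-1}|\ge\dots\ge|\det\mathbf U_1|\ge1. \tag{13}$$

In this way the precoded data of the lower levels also train the higher levels. Algorithm 1 summarizes the scheme.

> **Algorithm 1: Staggered Beamforming in One Slot**
>
> **Data:** the directions, their ranks, and the data symbols
>
> **Result:** $\mathbf x(1),\dots,\mathbf x(T)$
>
> 1. Send (9) with $u_\phi(1)=\rho^{4r(\phi)}$.
> 2. Collect the reports (10) and schedule one user per position.
> 3. For $t=2,\dots,T$:
>    - in each fan, estimate the channel of level $t-1$ by (11) and compute (12);
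>    - if $t<T$, choose $u_t(t)=\pm1$ in each fan to satisfy (13);
>    - set all other coefficients to zero and send (9).
>
> If a position is vacant, a divisor is zero, or a coefficient violates (9), stay silent for the rest of the slot.

*Theorem 1:* In the random user model with ideal feedback and (6), for every $N\ge1$,

$$\liminf_{K\to\infty}\ \liminf_{P\to\infty}\frac{C^{\rm blind}}{\log P}\ge\nu(T-1).$$

*Proof:* Fix $\delta>0$ and take $\varepsilon$ from Lemma 2. Let $p_1>0$ be the smallest type probability. We define three events in a slot.

$\mathcal E_1$: For every $(f,l)$, some user has label $\phi_{f,l}$, and the first such user has type $(f,l)$. Since the users are i.i.d.,

$$\Pr(\mathcal E_1)\ge1-2\nu(T-1)\big(\delta+(1-p_1)^K\big).$$

$\mathcal E_2$: No cluster end is within $\tau$ of any of the $J$ directions. For each $K$, choose $\tau>0$ so that $\Pr(\mathcal E_2)\ge1-\delta$.

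$\mathcal E_3$: All noise samples have modulus at most $\rho$, and for all $k$ and $\phi$,

$$\rho^{-1}\le|\bar h_{k,\phi}|\le\rho\ \text{ if }\phi\in\Theta_k,\qquad |\bar h_{k,\phi}|\le\rho/\sqrt P\ \text{ if }\phi\notin\Theta_k.$$

By Lemma 1, $\Pr(\mathcal E_2\setminus\mathcal E_3)\to0$ as $P\to\infty$.

The event $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$ is independent of the data. Assume that it holds and that $P$ is large. By (9),

$$z_k(t)=\sum_{\phi\in\Theta_k}\bar h_{k,\phi}u_\phi(t)+w_k(t),\qquad |w_k(t)|\le\eta:=2\rho/A. \tag{14}$$

Consider $t=1$ and a user whose label has rank $r$. The term of the label has modulus in $[\rho^{4r-1},\rho^{4r+1}]$, while the remaining terms total at most $J\rho^{4r-3}+\eta$. Hence (10) returns the true label. A user without a label reports nothing, because $\eta<\rho^2$. Every position is thus filled by a user of the correct type, and in each fan

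$$z_l(t)=\sum_{i\le l}\bar h_{l,i}u_i(t)+w_l(t).$$

We show by induction that the BS never becomes silent. Suppose that it has transmitted up to time $t-1$, and let $l<t$. By (9), (13) and the cofactor formula for $\mathbf U_l^{-1}$,

$$|\hat h_{l,i}-\bar h_{l,i}|\le T!\,\rho^{4JT}\eta\le\rho^c/\sqrt P. \tag{15}$$

So $|\hat h_{l,i}|\le2\rho$ and $|\hat h_{l,l}|\ge1/(2\rho)$. Then (12) gives $|u_l(t)|\le2\rho\big(1+2\rho\sum_{i<l}|u_i(t)|\big)$. It follows that $|u_l(t)|\le\rho^{3l}\le\rho^{4J}$, which completes the induction.

Combining (12), (14) and (15), we obtain

$$|z_l(t)-s_l(t)|\le\eta':=\rho^c/\sqrt P\qquad\text{for all }t>l. \tag{16}$$

It remains to convert (16) into a rate. Give each user an independent random codebook with one symbol $s_k(t)$ for every time, i.i.d. and uniform on the unit disc. Symbols that the algorithm does not use are discarded. The resulting channel of user $k$ is memoryless across TBs, so its mutual information is achievable. Since the symbols are independent, that mutual information is at least the sum of the terms $I(s_k(t);y_k(t))$.

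Let $B$ indicate that $\mathcal E$ holds and that user $k$ is scheduled at a level below $t$. It is independent of $s_k(t)$, so by (16),

$$I(s_k(t);y_k(t))\ge I(s_k(t);y_k(t)\mid B)-\log2\ge\Pr\{B=1\}\log\frac{1}{\eta'^2}-\log2.$$

In particular, the users need not be told the schedule. On $\mathcal E$, the number of pairs $(k,t)$ in a slot with $B=1$ is $2\nu\sum_{l=1}^{T-1}(T-l)=\nu T(T-1)$. Therefore

$$\liminf_{P\to\infty}\frac{C^{\rm blind}}{\log P}\ge\nu(T-1)\Big[1-\delta-2\nu(T-1)\big(\delta+(1-p_1)^K\big)\Big].$$

Let $K\to\infty$ and then $\delta\to0$. ∎

### D. The Upper Bound for All Schemes

In a slot, the input affects a user only through a $T\times T$ covariance matrix. Nested angular intervals give an increasing chain of such matrices. The next lemma counts these chains up to constant factors. The exponent of the power does not depend on the length of the chain. It is $T(T-1)/2$, the dimension of the manifold of complete flags in $\mathbb C^T$.

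*Lemma 3:* For positive integers $\lambda,n,m$, there is a list of at most

$$c^n(m+1)^{n\lambda}\,(4^m)^{\lambda(\lambda-1)/2}$$

tuples $(\hat{\mathbf A}_1,\dots,\hat{\mathbf A}_n)$ with the following property. For every chain of $\lambda\times\lambda$ Hermitian matrices

$$\mathbf I\preceq\mathbf A_1\preceq\dots\preceq\mathbf A_n\preceq4^m\mathbf I,$$

some tuple in the list satisfies $c^{-1}\hat{\mathbf A}_i\preceq\mathbf A_i\preceq c\hat{\mathbf A}_i$ for all $i$. Here $c$ depends only on $\lambda$.

*Proof:* Call a lower triangular matrix *reduced* if its diagonal entries lie in $[1,2)$ and its other entries have modulus at most $2$. A reduced matrix and its inverse have norm at most some $c_0=c_0(\lambda)\ge1$.

Every lower triangular matrix with diagonal entries in $[1,2)$ factors as $\mathbf Z\mathbf E$, where $\mathbf E$ is reduced and $\mathbf Z$ is lower triangular with unit diagonal and Gaussian integer entries. This is the size reduction step of lattice theory [15]. For each row $s$, and for $t=s-1,\dots,1$ in turn, subtract the Gaussian integer multiple of row $t$ that makes entry $(s,t)$ smallest.

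Write $\mathbf A_i=\mathbf R_i\mathbf R_i^H$, with $\mathbf R_i$ lower triangular and of positive diagonal, and put $\mathbf R_{n+1}=2^m\mathbf I$. The chain condition gives

$$\|\mathbf R_i^{-1}\mathbf R_{i-1}\|\le1. \tag{17}$$

Hence each diagonal entry of $\mathbf R_i$ is nondecreasing in $i$. It is at least $1$, since $\|\mathbf R_1^{-1}\|\le1$. Round the $s$-th diagonal entry down to a power of two, denoted $d_{i,s}$. Then $1\le d_{1,s}\le\dots\le d_{n+1,s}=2^m$, and there are at most $(m+1)^{n\lambda}$ such arrays. Put $\mathbf D_i=\mathrm{diag}(d_{i-1,s}/d_{i,s})_{s\le\lambda}$.

We construct factorizations $\mathbf R_i=\hat{\mathbf R}_i\mathbf E_i$, where $\mathbf E_i$ is reduced and $\hat{\mathbf R}_i$ is lower triangular with diagonal $(d_{i,s})_s$. Start with $\mathbf E_{n+1}=\mathbf I$. Given the factorization at $i\ge2$, the matrix $\mathbf D_i^{-1}\hat{\mathbf R}_i^{-1}\mathbf R_{i-1}$ has its diagonal in $[1,2)$. Factor it as $\mathbf Z_i\mathbf E_{i-1}$ and set

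$$\hat{\mathbf R}_{i-1}=\hat{\mathbf R}_i\mathbf D_i\mathbf Z_i.$$

The matrices $\hat{\mathbf A}_i=\hat{\mathbf R}_i\hat{\mathbf R}_i^H$ approximate $\mathbf A_i$ within the factor $c_0^2$. They are determined by the array $(d_{i,s})$ and the matrices $\mathbf Z_i$.

To count the $\mathbf Z_i$, note that

$$\mathbf D_i\mathbf Z_i=\mathbf E_i(\mathbf R_i^{-1}\mathbf R_{i-1})\mathbf E_{i-1}^{-1}$$

has norm at most $c_0^2$ by (17). Each of the $s-1$ free entries in row $s$ of $\mathbf Z_i$ thus has modulus at most $c_0^2d_{i,s}/d_{i-1,s}$. It takes at most $9c_0^4(d_{i,s}/d_{i-1,s})^2$ values. For a fixed array, the number of choices is at most

$$c^n\prod_{s=1}^{\lambda}\prod_{i=2}^{n+1}\Big(\frac{d_{i,s}}{d_{i-1,s}}\Big)^{2(s-1)}\le c^n\prod_{s=1}^\lambda4^{m(s-1)},$$

because the product over $i$ telescopes. ∎

*Theorem 2:* Let the sequence of PASs be independent of the messages, and suppose that every slot is $\nu$-pierced. With ideal feedback, for every $M$ and all $P\ge c$,

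$$C^{\rm ccm}\le\frac1T\sum_{t=0}^{T-1}\min\{K,2\nu t\}\,\log P+c\log\log P. \tag{18}$$

The constant depends only on $K,T,Q,\nu,\theta_{\max},\gamma_{\min},\gamma_{\max}$. The bound holds even if the users decode jointly, and its coefficient of $\log P$ is at most $\nu(T-1)$.

*Proof:* Fix $\lambda\in\{1,\dots,T\}$ and put $e_\lambda=\nu\lambda(\lambda-1)+K(T-\lambda)$. First fix the PASs of one slot. For a deterministic input $\mathbf X=[\mathbf x(1),\dots,\mathbf x(T)]$, the vectors $\mathbf y_k=[y_k(1),\dots,y_k(T)]^H$ are independent Gaussians with covariances

$$\boldsymbol\Sigma_k(\mathbf X)=\mathbf I+\mathbf X^H\mathbf C_k\mathbf X.$$

Let $m=m(\mathbf X)$ be the least positive integer with $4^m\ge1+\beta\|\mathbf X\|_F^2$. We construct a probability density $q$, not depending on $\mathbf X$, such that for all $\mathbf X$ and all $\mathbf Y=(\mathbf y_1,\dots,\mathbf y_K)$,

$$\prod_kp(\mathbf y_k;\boldsymbol\Sigma_k(\mathbf X))\le c(m+1)^c\,4^{me_\lambda}\,q(\mathbf Y). \tag{19}$$

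Let $\mathbf X_\lambda$ consist of the first $\lambda$ columns of $\mathbf X$. For an interval $\mathcal I\subseteq\mathcal S$, define

$$\mathbf A(\mathcal I)=\mathbf I+\int_{\mathcal I}\mathbf X_\lambda^H\mathbf a(\theta)\mathbf a(\theta)^H\mathbf X_\lambda\,d\theta.$$

This matrix increases with $\mathcal I$, and it is at most $4^m\mathbf I$ by (4). Cut each cluster into a left and a right piece at a piercing direction that it contains. Pieces on the same side of the same direction are nested. Their matrices therefore form at most $2\nu$ chains, each of length at most $KQ$.

Let $\boldsymbol\Sigma_k'$ be the leading $\lambda\times\lambda$ block of $\boldsymbol\Sigma_k$. Summing over the $2Q$ pieces of user $k$, we have

$$\frac{\min\{1,\gamma_{\min}\}}{2Q}\sum_{\mathcal I}\mathbf A(\mathcal I)\preceq\boldsymbol\Sigma_k'\preceq\max\{1,\gamma_{\max}\}\sum_{\mathcal I}\mathbf A(\mathcal I).$$

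Apply Lemma 3 to every chain, add the approximations of each user's pieces, and rescale by a constant. This gives, for each $m$, a list $\mathcal L_m$ of at most $c(m+1)^c4^{m\nu\lambda(\lambda-1)}$ tuples $(\mathbf S_1,\dots,\mathbf S_K)$. Whenever $m(\mathbf X)=m$, one of these tuples satisfies $\boldsymbol\Sigma_k'\preceq\mathbf S_k\preceq c\boldsymbol\Sigma_k'$ for all $k$.

For each tuple, put $\hat{\boldsymbol\Sigma}_k=2\,\mathrm{diag}(\mathbf S_k,4^m\mathbf I_{T-\lambda})$. A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal part. So the tuple just chosen satisfies $\boldsymbol\Sigma_k\preceq\hat{\boldsymbol\Sigma}_k$. Also $\det\boldsymbol\Sigma_k\ge\det\boldsymbol\Sigma_k'$, because the Schur complement in $\boldsymbol\Sigma_k\succeq\mathbf I$ is at least $\mathbf I$. Consequently

$$p(\mathbf y_k;\boldsymbol\Sigma_k)\le\frac{\det\hat{\boldsymbol\Sigma}_k}{\det\boldsymbol\Sigma_k}\,p(\mathbf y_k;\hat{\boldsymbol\Sigma}_k)\le c\,4^{m(T-\lambda)}p(\mathbf y_k;\hat{\boldsymbol\Sigma}_k).$$

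Thus (19) holds with

$$q(\mathbf Y)=\sum_{m\ge1}\frac{1}{m(m+1)|\mathcal L_m|}\sum_{\mathcal L_m}\prod_kp(\mathbf y_k;\hat{\boldsymbol\Sigma}_k).$$

Now consider a code over $n$ slots. Let $\Gamma$ be the sequence of PASs, and let $W$ collect the messages and the randomness of the BS. Condition on $W$, $\Gamma$ and the outputs $\mathbf Y^{i-1}$ of the earlier slots. The input of slot $i$ is then a causal function $\mathbf X(\mathbf Y)$ of that slot's outputs, whose density is

$$\mathbb E_{\mathbf h}\prod_{t,k}\frac1\pi e^{-|y_k(t)-\mathbf h_k^H\mathbf x(t)|^2}=\prod_kp\big(\mathbf y_k;\boldsymbol\Sigma_k(\mathbf X(\mathbf Y))\big). \tag{20}$$

The equality holds because, at a fixed point $\mathbf Y$, the input does not depend on the integration variable $\mathbf h$. Since (19) is a pointwise bound, it applies to (20).

Replacing the output density by $q$ can only increase the expected log-likelihood ratio that defines mutual information. With $m_i=m(\mathbf X_i)$, we get

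$$I(W;\mathbf Y_i\mid\mathbf Y^{i-1},\Gamma)\le\mathbb E\big[e_\lambda m_i\log4+c\log(m_i+1)+c\big].$$

Moreover $m_i\log4\le\log(1+\beta\|\mathbf X_i\|_F^2)+\log4$. Jensen's inequality and the power constraint give

$$\frac1nI(W;\mathbf Y^n\mid\Gamma)\le e_\lambda\log P+c\log\log P.$$

By Fano's inequality, the right side bounds $TC^{\rm ccm}$. Finally, let $\lambda$ be the number of $t\in\{0,\dots,T-1\}$ with $2\nu t\le K$. Then $e_\lambda=\sum_{t=0}^{T-1}\min\{K,2\nu t\}$. ∎

Theorems 1 and 2, together with $C^{\rm blind}\le C^{\rm ccm}$, give the main result.

*Theorem 3:* In the random user model with ideal feedback and (6), for every TB length $N\ge1$ and every number of clusters $Q\ge1$,

$$\lim_{K\to\infty}\liminf_{P\to\infty}\frac{C^{\rm blind}}{\log P}=\lim_{K\to\infty}\limsup_{P\to\infty}\frac{C^{\rm ccm}}{\log P}=\left\lceil\frac{\Omega}{2\Delta_0}\right\rceil(T-1). \tag{21}$$

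*Remark:* Under (6), the coefficient in (18) is attained for every finite $K$ by a suitable fixed placement. Spread $\min\{K,2\nu(T-1)\}$ one-ring users as evenly as possible over the fans, at levels $1,2,\dots$, and let any further users duplicate them. Choose each AR to contain the midpoint of its cell, with its ends away from the $J$ directions. The slots are then $\nu$-pierced. Algorithm 1, run on the occupied positions, delivers $\min\{K,2\nu t\}$ symbols at time $t+1$.

### E. The Limit of Two-Stage Beamforming

We define a *TSB scheme with downlink training length (DTL) $L$*, $1\le L<T$, as follows. In each slot the BS sends an $M\times L$ pilot matrix, which may depend on the PASs and on earlier slots. It receives all pilot outputs without error. It then chooses a precoder $\mathbf V=[\mathbf v_1,\dots,\mathbf v_K]$ with $\|\mathbf V\|_F^2\le P$ for the rest of the slot. As in [5], the ESE is

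$$R=\Big(1-\frac LT\Big)\mathbb E\sum_k\log\Big(1+\frac{S_k}{I_k}\Big), \tag{22}$$

where $S_k=|\mathbf h_k^H\mathbf v_k|^2$ and $I_k=1+\sum_{i\ne k}|\mathbf h_k^H\mathbf v_i|^2$. This class allows any pre-beamformer, linear second stage, scheduler and learning rule.

*Theorem 4:* If every slot is $\nu$-pierced, then for every $M$ and all $P\ge c$, every TSB scheme with DTL $L$ satisfies

$$R\le2\nu L\Big(1-\frac LT\Big)\log P+c\log\log P. \tag{23}$$

In the random user model with (6) and known PASs, this pre-log is approached as $K\to\infty$. Its maximum over $L$ is $2\nu\lfloor T^2/4\rfloor/T$.

*Proof:* Condition on the PASs, the earlier slots and the pilot matrix $\mathbf X_p$. Write $\mathbf h_k=\mathbf C_k^{1/2}\mathbf g_k$ with $\mathbf g_k\sim\mathcal{CN}(\mathbf 0,\mathbf I)$. Let $\boldsymbol\Pi_k$ be an orthogonal projector of rank $\min\{L,M\}$ whose range contains the columns of $\mathbf C_k^{1/2}\mathbf X_p$. Put $\hat{\mathbf g}_k=\boldsymbol\Pi_k\mathbf g_k$ and $\tilde{\mathbf g}_k=\mathbf g_k-\hat{\mathbf g}_k$. Then $\tilde{\mathbf g}_k$ is independent of $(\hat{\mathbf g}_k,\mathbf V)$.

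Let $\mathbf F_k=\mathbf C_k^{1/2}\mathbf V$, with columns $\mathbf f_{ki}$. Given $(\hat{\mathbf g}_k,\mathbf V)$, we have $\mathbf h_k^H\mathbf v_i\sim\mathcal{CN}(\mu_{ki},\sigma_{ki}^2)$, where

$$\mu_{ki}=\hat{\mathbf g}_k^H\mathbf f_{ki},\qquad\sigma_{ki}=\|(\mathbf I-\boldsymbol\Pi_k)\mathbf f_{ki}\|.$$

Let $\xi_k$ be $\|\hat{\mathbf g}_k\|$ plus the norm of the projection of $\tilde{\mathbf g}_k$ onto the column space of $\mathbf F_k$. Then $\mathbb E\xi_k^2\le2(L+K)$, and

$$|\mathbf h_k^H\mathbf V\mathbf w|\le\xi_k\|\mathbf F_k\mathbf w\|\quad\text{for all }\mathbf w. \tag{24}$$

With $\rho=\log P\ge4$, let $\mathcal G$ be the event that, for all $k$ and $i$,

$$\xi_k\le\rho,\qquad\|\hat{\mathbf g}_k\|\ge1/\rho,\qquad|\mu_{ki}|+\sigma_{ki}\le\rho|\mathbf h_k^H\mathbf v_i|.$$

Each condition fails with probability at most $c/\rho^2$. For the first, use Markov's inequality, and for the second, the bounded Gaussian density. The third is trivial if $\sigma=0$, and otherwise we scale to $\sigma=1$. Its failure probability is at most $4/\rho^2$ if $|\mu|\le1$, and at most $4|\mu|^2e^{-|\mu|^2/4}/\rho^2$ if $|\mu|>1$.

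By (4) and (24), $S_k\le\beta P\xi_k^2$, so $\log(1+S_k)\le\log(1+\beta P)+\xi_k^2$. The complement of $\mathcal G$ therefore contributes at most $c$ to (22).

Assume $\mathcal G$. The vectors in the range of $\boldsymbol\Pi_k$ that are orthogonal to $\hat{\mathbf g}_k$ form a space of dimension at most $L-1$. The distance of $\mathbf f_{ki}$ from this space is at most

$$\sigma_{ki}+|\mu_{ki}|/\|\hat{\mathbf g}_k\|\le\rho^2|\mathbf h_k^H\mathbf v_i|.$$

Adjoining $\mathbf f_{kk}$ to the space and projecting onto the result, we obtain

$$\mathbf F_k=\mathbf F_k'+\mathbf F_k'',\qquad\operatorname{rank}\mathbf F_k'\le L,\qquad\|\mathbf F_k''\|^2\le\rho^4I_k. \tag{25}$$

For $\alpha>0$, let $\mathcal K_\alpha=\{k:I_k\le\alpha\le S_k/\rho^7\}$. We claim that $|\mathcal K_\alpha|\le2\nu L$ for large $P$. For each piercing direction, consider the clusters of users in $\mathcal K_\alpha$ that contain it. Pick the owners of those reaching farthest to the left and to the right. This gives a set $\mathcal K'\subseteq\mathcal K_\alpha$ of at most $2\nu$ users whose ARs cover all ARs of users in $\mathcal K_\alpha$. Hence

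$$\mathbf C_k\preceq\frac{\gamma_{\max}}{\gamma_{\min}}\sum_{i\in\mathcal K'}\mathbf C_i,\qquad k\in\mathcal K_\alpha. \tag{26}$$

If $|\mathcal K_\alpha|>2\nu L$, there is a unit vector $\mathbf w$ supported on $\mathcal K_\alpha$ with $\mathbf F_i'\mathbf w=\mathbf 0$ for all $i\in\mathcal K'$. By (24)–(26), $|\mathbf h_k^H\mathbf V\mathbf w|\le c\rho^3\sqrt\alpha$ for every $k\in\mathcal K_\alpha$. But some such $k$ has $|w_k|\ge K^{-1/2}$, and then

$$|\mathbf h_k^H\mathbf V\mathbf w|\ge\sqrt{S_k/K}-\sqrt{I_k}\ge\big(\rho^{7/2}K^{-1/2}-1\big)\sqrt\alpha.$$

This is a contradiction for large $P$, and the claim follows.

For large $P$, the set $\mathcal K_\alpha$ is empty unless $1\le\alpha\le P$. Therefore

$$\sum_k\log^+\frac{S_k}{\rho^7I_k}=\int_1^P|\mathcal K_\alpha|\frac{d\alpha}{\alpha}\le2\nu L\log P.$$

Since $\log(1+x)\le\log^+(x/\rho^7)+\log(2\rho^7)$, this proves (23).

For achievability, choose users of types $(f,1),\dots,(f,L)$ in every fan. By Lemma 2, they exist with probability tending to $1$ as $K\to\infty$. At time $i\le L$, send the pilot $A\sum_f\mathbf b(\phi_{f,i})$, and in each fan set $\hat h_{l,i}=z_l(i)$ for $i\le l$. Then use the linear map (12) on levels $1,\dots,L$, staying silent if it is undefined or exceeds the power constraint.

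On $\mathcal E_2\cap\mathcal E_3$, the estimation errors are at most $\eta$ and the coefficients of this map are at most $\rho^{3L}$. So the power constraint holds for large $P$. As in (16), each of the $2\nu L$ users has $S_k\ge A^2/2$ and $I_k\le\rho^c$, and contributes $\log P-O(\log\log P)$ to the sum in (22). Letting $P\to\infty$, then $\tau\to0$, and then $K\to\infty$ gives the stated pre-log. ∎

## IV. NUMERICAL RESULTS

This section evaluates the formulas above and reports no simulation. The setting of [5] has $\Omega=120^\circ$, angular spreads in $[5^\circ,15^\circ]$ and $T=100$, so $\nu=12$. The many-user multiplexing gains are as follows.

| Setting | Formula | Value |
|---|---|---|
| Isotropic fading [1] | $T/4$ | 25 |
| $\nu$ orthogonal groups [6] | $\nu T/4$ | 300 |
| Best TSB with DTL $L=30$, CCMs known | $2\nu L(1-L/T)$ | 504 |
| Best TSB with any DTL, CCMs known | $2\nu\lfloor T^2/4\rfloor/T$ | 600 |
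| Sum capacity, with or without CCMs | $\nu(T-1)$ | 1188 |

The two factors of about two have different causes. Overlapping ARs allow two groups of users per piercing direction, which takes 300 to 600. Staggered training then nearly doubles this again.

These values are limits and do not predict the rates of a small system. By Theorem 2, reaching 1188 requires at least $2\nu(T-1)=2376$ users. For $K=32$, the same theorem bounds the pre-log by $31.6$. The power levels in Algorithm 1 were chosen for the proof and are not tuned for moderate SNR.

## V. CONCLUSION

We have shown that the one-ring FDD downlink with a large array and ideal feedback has the many-user multiplexing gain $\nu(T-1)$. Knowledge of the CCMs does not change this value, even when they are redrawn in every slot. A common training phase followed by linear precoding loses about half of it for large $T$, however the pre-beamformer is designed or learned. The exact pre-log of an arbitrary finite placement of users remains open, as does the limit with delayed or noisy feedback.
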